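# Linear feedback laws with delayed counts for the sterile insect technique: the exact elimination threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Sterile Insect Technique (SIT) control system of Strugarek, Bossin and Dumont, without Allee effect. The release rate is a nonnegative linear combination of counts of eggs, wild males, total females and sterile males, cut off at a production capacity. Each count may be delayed and averaged over a bounded window of any length. We assume that the gain on sterile males is below their death rate. Unless only males are counted, we also assume that the female death rate is at most 3/5 of the wild male one. We prove that all solutions converge to extinction if and only if the closed loop has no other equilibrium. This amounts to two explicit inequalities in which the delays do not appear. For time-invariant laws with a nonnegative memory kernel we also find the exact condition for local exponential stability, which does depend on the delays. A periodic counterexample shows that the assumption on the death rates cannot be dropped.

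**Keywords:** Sterile Insect Technique, Linear feedback, Measurement delay, Saturated control, Global attractivity, Mosquito population control.

## 1 Introduction

The SIT goes back to a calculation of Knipling [11]. If a female leaves $R$ daughters, the population declines when there are more than $R-1$ competitive sterile males per wild male. This is a steady-state calculation. In a real campaign, releases are computed from traps collected days or weeks earlier, and production is limited.

For the model of [12], stabilising feedback laws have been built by backstepping [3], by monotonicity [6] and with observers [2, 6]. Global stabilisation by releases proportional to the wild males, or to all males, was conjectured in [3] and proved there on invariant subsets. Agbo Bidi [1] proved it, for large enough gains, for two linear laws combining egg and male densities. That paper asks to which variable the releases have to be proportional: wild males, total females, eggs, or some other one.

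These works use current measurements, and their proofs control the ratio of sterile to wild males at each instant. For a model without aquatic phase, sufficient conditions with sparse measurements and capped releases are given in [7]; they depend on the time between measurements. Proportional releases in other models are studied in [9] and, with a maturation delay, in [8].

We answer the question of [1] for eggs, wild males, total males, total females and all their nonnegative combinations, allowing for delays and saturation. Suppose that the gain on sterile males is below their death rate. Suppose also that either only males are counted or the death rates satisfy condition (H) below, which holds on the whole parameter range of [1, Table 1]. Theorem 3.1 then says that *neither the choice of the variable nor the age of the data affects the threshold*. Elimination holds exactly when the steady-state ratio imposed by the law is at least $R-1$ and the capacity exceeds the critical constant release rate. To our knowledge, no necessary and sufficient condition was known for delayed laws.

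Under a long delay the ratio can fall far below $R-1$, so a pointwise argument is not available. We prove instead an inequality between the time integrals of $1/M$ and $1/(M+\gamma M_s)$ that holds under every release schedule. Delays then disappear through Jensen's inequality. The behaviour of convex integrals under averaging is classical [10], and related inequalities are used in absolute stability [13]. The mean of $1/M_s$ appears in [7] for open-loop periodic releases.

Section 2 recalls the model. Section 3.1 proves the integral inequality and Section 3.2 the elimination theorem, with a sufficient condition for pulsed releases. Section 3.3 characterises local exponential stability for time-invariant laws with a nonnegative memory kernel. Section 3.4 gives the counterexample.

## 2 Sterile insect technique control system

Let $E$ be the density of the aquatic phase (the eggs), and $M$, $M_s$ those of wild and sterile males. Let $F$, $F_s$ be the densities of females mated with wild and with sterile males. Without Allee effect, the model of [12] reads

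$$
\begin{aligned}
\dot E&=\beta_EF(1-E/K)-(\nu_E+\delta_E)E,\\
\dot F&=\nu\nu_EE\,p-\delta_FF,\\
\dot M&=(1-\nu)\nu_EE-\delta_MM,\\
\dot F_s&=\nu\nu_EE\,(1-p)-\delta_FF_s,\\
\dot M_s&=u-\delta_sM_s,
\end{aligned}
\qquad p=\frac{M}{M+\gamma M_s}. \tag{2.1}
$$

Here $\beta_E$ is the fecundity, $\nu_E$ the hatching rate, $\nu\in(0,1)$ the proportion of females, $K$ the carrying capacity and $\gamma$ the competitiveness of sterile males. The $\delta$'s are death rates, all parameters are positive, and $u\ge0$ is the release rate.

Solutions are nonnegative, locally absolutely continuous, and satisfy (2.1) almost everywhere. Where $M=M_s=0$ we allow any measurable $p\in[0,1]$, and our results hold for all such solutions. We set

$$
R=\frac{\beta_E\nu\nu_E}{\delta_F(\nu_E+\delta_E)},\qquad
U^*=\frac{(1-\nu)\nu_EK\delta_s}{\gamma\delta_M}\,\frac{(R-1)^2}{4R},
$$

and assume $R>1$. The number $U^*$ is the critical rate for constant releases; see [5] and [3, Proposition 2.1]. We shall use the condition

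$$
\min\{\delta_F,\ \nu_E+\delta_E\}\le\tfrac35\,\delta_M. \tag{H}
$$

In [1, Table 1] one has $\delta_F\le0.046$ and $\delta_M\ge0.077$, so (H) always holds there.

Put $a=\nu_E+\delta_E$, $b=\delta_M$, $d=\delta_F$, $\kappa=(1-\nu)\nu_EK/b$ and

$$
e=\frac{(1-\nu)\nu_E}{b}E,\quad f=\frac{(1-\nu)\nu_E\beta_E}{ab}F,\quad m=M,\quad
\ell=\frac{(1-\nu)d}{\nu b}(F+F_s),\quad S=\gamma M_s .
$$

Then $\dot\ell=d(e-\ell)$ and

$$
\dot e=a\big(f(1-e/\kappa)-e\big),\qquad
\dot f=d\Big(\frac{R\,em}{m+S}-f\Big),\qquad
\dot m=b(e-m). \tag{2.2}
$$

When $e,m>0$ we write

$$
\rho=e/m,\qquad y=\dot e/e,\qquad w=\dot m/m=b(\rho-1).
$$

If $e(0)=f(0)=0$, then $e=f=0$ for all $t\ge0$ by Gronwall's lemma. The other solutions behave as follows.

**Proposition 2.1.** *Let $S\ge0$ be measurable and locally bounded, and let $(e,f,m)$ solve (2.2) with $(e(0),f(0))\ne(0,0)$. Then $e,f,m>0$ for $t>0$. For all large $t$ one has $e,m\le\kappa':=\kappa(R+1)/(R+2)$ and, if (H) holds, $\rho\ge0.39$.*

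*Proof.* Positivity follows from variation of constants. As long as $e\ge\kappa$ we have $\dot e\le-ae$, so eventually $e<\kappa$. Hence $\limsup f\le R\kappa$, and then $\limsup m\le\limsup e\le\kappa R/(R+1)<\kappa'$.

For large $t$, the function $r=1+y/a=f(1-e/\kappa)/e$ is positive and satisfies
$$\dot r/r\ge-d-y\kappa/(\kappa-e).$$
Thus $\dot r\ge\varepsilon r$ whenever $y\le-d-\varepsilon$. Since also $y>-a$, we get $\liminf y\ge-\min\{a,d\}$. Finally $(1/\rho)'=b-(b+y)/\rho$, so (H) gives $\limsup1/\rho\le5/2<1/0.39$. ∎

## 3 Linear feedback stabilisation

Fix $\tau\ge0$. An *averaging operator* is a map
$$(Px)(t)=\int_{[0,\tau]}x(t-s)\,\mu_t(\mathrm ds),$$
where the $\mu_t$ are probability measures depending measurably on $t$, such that

$$
\int_{t_0}^TPx\,\mathrm dt\le\int_{t_0-\tau}^Tx\,\mathrm dt
\quad\text{for all continuous }x\ge0\text{ and }0\le t_0\le T. \tag{3.1}
$$

Condition (3.1) is automatic if $\mu_t$ does not depend on $t$, which covers all fixed and distributed delays. It also holds for traps that are emptied every $\theta$ days and read $\tau_0$ days later. In that case $\tau=2\theta+\tau_0$ and

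$$
(Px)(t)=\frac1\theta\int_{(j-1)\theta}^{j\theta}x\,\mathrm ds\qquad\text{for } j\theta\le t-\tau_0<(j+1)\theta .
$$

We study the laws

$$
u=\min\big\{\bar u,\ k_EP_EE+k_MP_MM+k_FP_F(F+F_s)+k_sP_sM_s\big\}. \tag{3.2}
$$

The $P_i$ are averaging operators, the gains $k_i$ are nonnegative, and $\bar u\in(0,+\infty]$ is the capacity. We always assume $k_s<\delta_s$, since otherwise the sterile males sustain their own releases. Initial data are continuous nonnegative functions on $[-\tau,0]$. When $M(0)>0$, the standard theory gives a unique global solution.

At a steady state of the unsaturated law, $\gamma M_s/M$ equals

$$
\Psi=\frac{\gamma}{\delta_s-k_s}\Big(\frac{\delta_M}{(1-\nu)\nu_E}k_E+k_M+\frac{\nu\delta_M}{(1-\nu)\delta_F}k_F\Big).
$$

In the variables of Section 2, with $\bar S=\gamma\bar u/\delta_s$, the law becomes

$$
\dot S=\delta_s\big(\min\{\bar S,v\}-S\big),\qquad
v=\alpha_EP_Ee+\alpha_MP_Mm+\alpha_FP_F\ell+\alpha_sP_sS. \tag{3.3}
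$$

Each $\alpha_i$ is a positive multiple of $k_i$. Moreover $\alpha_s=k_s/\delta_s<1$ and $\alpha_E+\alpha_M+\alpha_F=(1-\alpha_s)\Psi$.

### 3.1 An inequality valid under every release schedule

For locally integrable functions on $[t_0,\infty)$, we write $X\preceq Y$ if $\sup_{T\ge t_0}\int_{t_0}^T(X-Y)\,\mathrm dt<\infty$.

**Lemma 3.1.** *Let $\Phi$ be convex and bounded below on an open interval $I$. Let $x,v$ map bounded time intervals into compact subsets of $I$.*

1. *If $\dot x=\delta(v-x)$ on $[t_0,\infty)$ with $\delta>0$, then $\Phi(x)\preceq\Phi(v)$.*
2. *If $x$ is continuous on $[t_0-\tau,\infty)$ and $P$ is an averaging operator, then $\Phi(Px)\preceq\Phi(x)$.*

*Proof.* We may assume $\Phi\ge0$. In the first case convexity gives $(\Phi(x))'\le\delta(\Phi(v)-\Phi(x))$ almost everywhere, and we integrate. In the second, $\Phi(Px)\le P(\Phi(x))$ by Jensen's inequality, and we apply (3.1). ∎

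Set $A=1/a+1/d$, $B=1/(ad)$ and

$$
Q=\Big(1+\frac ya\Big)\Big(1+\frac{y+w}d\Big)=1+\frac wd+(A+Bw)y+By^2 .
$$

**Lemma 3.2.** *Let $D=[0.39,\infty)$ if $\min\{a,d\}\le3b/5$, and $D=[0,\infty)$ otherwise. There is a locally Lipschitz function $\phi$ on $D$, bounded below and depending only on $a,b,d$, with the following property. If $e,m$ are positive $C^1$ functions with $\dot m=b(e-m)$ and $\rho\in D$, then almost everywhere*

$$
\frac Qm\ge\frac1m+\Big(\frac{\phi(\rho)}m\Big)'. \tag{3.4}
$$

*If $\min\{a,d\}\le3b/5$, then also*

$$
\frac Qm\ge\frac1e+\Big(\frac{\phi(\rho)-1/b}m\Big)'. \tag{3.5}
$$

*Proof.* Let $\phi_0(\rho)=(A-Bb)\log\rho+Bb(\rho-1)$ and, to begin with, $\phi=\phi_0-A-1/d$. Since $\rho\phi_0'(\rho)=A+Bw$ and $\dot\rho=\rho(y-w)$,

$$
Q-m\Big(\frac{\phi(\rho)}m\Big)'=1+By^2+Bw^2+w\phi_0(\rho). \tag{3.6}
$$

*Case $\min\{a,d\}\le3b/5$.* Let
$$L(\rho)=\frac{\log\rho}{\rho-1}=\int_0^1\frac{\mathrm ds}{1+s(\rho-1)}.$$
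Then
$$Bw^2+w\phi_0=(\rho-1)^2\big(AbL+Bb^2(2-L)\big).$$
The function $L$ decreases, $\rho L(\rho)=L(1/\rho)$ increases, and $1.54<L(0.39)<2$. On $D$ we therefore have $L\le2$ and $\rho L\ge3/5\ge1/(Ab)$. So the right side of (3.6) is at least $1+(\rho-1)^2/\rho$. This gives (3.4). It also gives (3.5), because

$$
\frac1m+\frac{(\rho-1)^2}{\rho m}=\frac1e-\Big(\frac1{bm}\Big)'.
$$

The function $\phi$ is bounded below on $D$, since it tends to $+\infty$ with $\rho$.

*Case $\min\{a,d\}>3b/5$.* Now $A-Bb=B(a+d-b)>0$. Hence $\phi_0$ is increasing, $w\phi_0\ge0$ and $\phi_0(0^+)=-\infty$. Choose $\rho_0\in(0,1)$ with $b(1-\rho_0)|\phi_0(\rho_0)|\ge A^2/(4B)$, and redefine
$$\phi(\rho)=\phi_0(\max\{\rho,\rho_0\})-A-1/d.$$
Where $\rho>\rho_0$, (3.4) follows from (3.6). Almost everywhere on $\{\rho\le\rho_0\}$ we have $0<A+Bw<A$ and

$$
Q-m\Big(\frac{\phi(\rho)}m\Big)'=1+By^2+(A+Bw)y+w\big(\phi_0(\rho_0)-A\big)
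\ge1-\frac{A^2}{4B}+b(1-\rho_0)|\phi_0(\rho_0)|\ge1 .\qquad∎
$$

For $0<\xi<\kappa$, let $q(\xi)=1/(\kappa-\xi)$ and $G(\xi)=1/\xi+q(\xi)$. Every positive steady state of (2.2) satisfies $G(m)=R/(m+S)$. The next result shows that one half of this identity survives, on average, along every trajectory.

**Proposition 3.1.** *There is $C_0>0$, depending only on the parameters of (2.1), with the following property. For every solution as in Proposition 2.1 and every large $t_0$, there is $C$ such that*

$$
\int_{t_0}^TG(z)\,\mathrm dt\le\int_{t_0}^T\frac{R}{m+S}\,\mathrm dt+C+\frac{C_0}{m(T)}\qquad\text{for all }T\ge t_0, \tag{3.7}
$$

*with $z=m$. If (H) holds, the same is true with $z=e$.*

*Proof.* Take $t_0$ such that the bounds of Proposition 2.1 hold on $[t_0,\infty)$. The first equation of (2.2) gives $f/e=(1+y/a)(1+e\,q(e))$. The second then gives

$$
\frac R{m+S}=\frac{f+\dot f/d}{em}
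=\Big(\frac f{d\,em}\Big)'+\frac f{em}\Big(1+\frac{y+w}d\Big)
=\Big(\frac f{d\,em}\Big)'+\frac Qm+\rho\,q(e)\,Q. \tag{3.8}
$$

Lemma 3.2 handles $Q/m$. In the last term we drop the nonnegative part $\rho q(e)By^2$ and estimate the two remaining parts.

First, $q(e)(1+b\rho/d)-q(m)(1+b/d)$ has the sign of $\rho-1$. Hence

$$
\rho q(e)\Big(1+\frac wd\Big)=q(e)+(\rho-1)\,q(e)\Big(1+\frac{b\rho}d\Big)\ge q(e)+\Big(\frac1b+\frac1d\Big)q(m)\,w. \tag{3.9}
$$

Second, let
$$J=\frac1m\int_m^eq(\xi)\Big(A+Bb\Big(\frac\xi m-1\Big)\Big)\mathrm d\xi .$$
Differentiating $J$ gives

$$
\rho q(e)(A+Bw)y=\dot J+Aq(m)w+\frac wm\int_m^eq(\xi)\Big(A+Bb\Big(\frac{2\xi}m-1\Big)\Big)\mathrm d\xi. \tag{3.10}
$$

The last term is nonnegative. This is clear if $e\ge m$. If $e<m$, then $w<0$, and since $q$ is increasing,

$$
\int_e^mq(\xi)\Big(\frac{2\xi}m-1\Big)\mathrm d\xi\ge q\Big(\frac m2\Big)\int_e^m\Big(\frac{2\xi}m-1\Big)\mathrm d\xi=q\Big(\frac m2\Big)\,e\Big(1-\frac em\Big)\ge0 .
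$$

Now $q(m)w$ is the derivative of $\Omega=\kappa^{-1}\log\big(m/(\kappa-m)\big)$. Combining (3.4) with (3.8)–(3.10), we obtain

$$
\frac R{m+S}\ge\frac1m+q(e)+\dot V,\qquad
V=\frac f{d\,em}+\frac{\phi(\rho)}m+J+\Big(A+\frac1b+\frac1d\Big)\Omega .
$$

We have $mJ\ge-A\kappa\,q(\kappa')$ and $m\Omega\ge-1$, and $\phi$ is bounded below. So $V\ge-C_0/m$ for a constant $C_0$ depending only on the parameters. Also $q(m)\preceq q(e)$ by Lemma 3.1. Integrating gives (3.7) for $z=m$.

Under (H) we use (3.5) instead of (3.4) and get $R/(m+S)\ge G(e)+(V-1/(bm))'$. This gives (3.7) for $z=e$, after increasing $C_0$ by $1/b$. ∎

### 3.2 Linear feedback laws depending on delayed egg, male and total female densities

**Theorem 3.1.** *Consider (2.1) with a law (3.2), where $k_s<\delta_s$. Assume that (H) holds or that $k_E=k_F=0$. For every $\tau\ge0$ and all averaging operators, the following are equivalent:*

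1. *every solution converges to $\mathbf 0$;*
2. *$\mathbf 0$ is the only equilibrium;*
3. *$\Psi\ge R-1$ and $\bar u>U^*$.*

*In that case $E+F+M=O(1/t)$ along every solution. If moreover $\Psi>R-1$, then $E+F+M=O(\exp(-ct))$, where $c>0$ depends only on $\Psi$, $\bar u$ and the parameters of (2.1).*

*Proof.* Clearly 1 implies 2. Put

$$
\chi(\xi)=\min\{\Psi\xi,\bar S\},\qquad \Sigma(\xi)=\xi\,(R-1-R\xi/\kappa),
$$

so that $G(\xi)=R/(\xi+\Sigma(\xi))$. We have $\max\Sigma=\gamma U^*/\delta_s$, so statement 3 is equivalent to $\chi>\Sigma$ on $(0,\kappa)$.

Suppose that 3 fails. Since $\Sigma<0\le\chi$ near $\kappa$, there is $\xi\in(0,\kappa)$ with $\chi(\xi)=\Sigma(\xi)$. Then $e=m=\ell=\xi$, $f=\xi/(1-\xi/\kappa)$, $S=\chi(\xi)$ is a nonzero equilibrium. Thus 2 implies 3.

Assume 3. If $e(0)=f(0)=0$, then $e=f=0$ and $m$ decays at rate $b$, so only Step 4 is needed. Otherwise take $t_0>2\tau$ as in Proposition 3.1. Since $\Psi>0$, both $v$ and $S$ are positive for $t>\tau$.

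Let $z=e$ if (H) holds, and $z=m$ otherwise. By Lemma 3.1, for every convex $\Phi$ bounded below on $(0,\infty)$,

$$
\Phi(x)\preceq\Phi(z)\quad\text{for }x=m,\text{ and for each }x\in\{e,\ell\}\text{ that has a nonzero gain.} \tag{3.11}
$$

*Step 1: removing the delays and the saturation.* Let

$$
\Phi_2(s)=\frac{\Psi^2}{(1+\Psi)^2\,\min\{s,\bar S\}} .
$$

This function is positive and convex, and $\Phi_2(\min\{\bar S,v\})=\Phi_2(v)$. By (3.3), $v$ is a convex combination of $P_E(\Psi e)$, $P_M(\Psi m)$, $P_F(\Psi\ell)$ and $P_sS$, the last one with weight $\alpha_s$. Lemma 3.1 and (3.11) give

$$
\Phi_2(S)\preceq\Phi_2(v)\preceq(1-\alpha_s)\Phi_2(\Psi z)+\alpha_s\Phi_2(S).
$$

Since $\alpha_s<1$, it follows that $\Phi_2(S)\preceq\Phi_2(\Psi z)$.

*Step 2: separating wild and sterile males.* Fix $\xi>0$ and consider $s\mapsto1/(\xi+s)-\Phi_2(s)$. For $s<\bar S$ its derivative is $(s+s/\Psi)^{-2}-(s+\xi)^{-2}$, which has the sign of $\Psi\xi-s$. For $s>\bar S$ its derivative is negative. The maximum is therefore attained at $s=\chi(\xi)$:

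$$
\Phi_1(\xi):=\max_{s>0}\Big(\frac1{\xi+s}-\Phi_2(s)\Big)=\frac1{\xi+\chi(\xi)}-\Phi_2(\Psi\xi).
$$

As a maximum of convex functions, $\Phi_1$ is convex. It is positive when $\Psi\xi\le\bar S$ and at least $-1/\bar S$ otherwise. By (3.11) and Step 1,

$$
\frac1{m+S}\le\Phi_1(m)+\Phi_2(S)\preceq\Phi_1(z)+\Phi_2(\Psi z)=\frac1{z+\chi(z)} .
$$

*Step 3: decay of the wild population.* Proposition 3.1 now yields

$$
\int_{t_0}^T\Delta(z)\,\mathrm dt\le C+\frac{C_0}{m(T)},\qquad
\Delta(\xi)=\frac R{\xi+\Sigma(\xi)}-\frac R{\xi+\chi(\xi)}. \tag{3.12}
$$

The function $\Delta$ is continuous and positive on $(0,\kappa)$ and tends to $+\infty$ at $\kappa$. Near $0$ it equals $\big(1-\frac R{1+\Psi}\big)/\xi+q(\xi)$. Hence $\inf\Delta>0$, and (3.12) gives $m(T)=O(1/T)$.

If $\Psi>R-1$, then $\eta:=\inf\xi\Delta(\xi)>0$. By (3.11) and (3.12), for a suitable constant $C'$ the function
$$Y(T)=\eta\int_{t_0}^T\frac{\mathrm dt}m-C'$$
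satisfies $Y\le C_0/m=(C_0/\eta)\dot Y$. It is eventually positive, so it grows at least like $\exp(\eta T/C_0)$. Thus $m\le C_0/Y=O(\exp(-\eta T/C_0))$.

For $t\ge t_0$ we have $\dot e\ge-ae$, $\dot f\ge-df$ and $e\le\kappa'$. Variation of constants in (2.2) then gives $e(t)\le Cm(t+1)$ and $f(t)\le Ce(t+1)$. So $e$ and $f$ obey the same bounds as $m$.

*Step 4: the other compartments.* Since $e\to0$, also $\ell\to0$. We have $v(t)\le C+\alpha_s\sup_{[-\tau,t]}S$, so $S$ is bounded. Then $\limsup S\le\limsup v\le\alpha_s\limsup S$, which forces $S\to0$. ∎

**Remark 3.1.** Because $\Phi_2$ is nonincreasing, Steps 1–3 remain valid for any locally bounded $u$ that is at least the right side of (3.2). Under statement 3, overcounting and additional releases therefore cannot prevent elimination of the wild population.

In biological terms, a campaign may use whichever count is easiest to obtain. Under (H) and $\bar u>U^*$, the law $u=\min\{\bar u,kPX\}$ has the following thresholds, whatever the averaging operator $P$.

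| Counted quantity $X$ | All solutions tend to $\mathbf 0$ if and only if |
|---|---|
| eggs $E$ | $\gamma k\ge(R-1)\,\delta_s(1-\nu)\nu_E/\delta_M$ |
| wild males $M$ | $\gamma k\ge(R-1)\,\delta_s$ |
| total females $F+F_s$ | $\gamma k\ge(R-1)\,\delta_s(1-\nu)\delta_F/(\nu\delta_M)$ |
| total males $M+M_s$, with $k<\delta_s$ | $k\ge(R-1)\,\delta_s/(R-1+\gamma)$ |

The last two lines need no distinction between sterile and fertile insects, a practical constraint stressed in [4].

With $\hat\delta=\delta_s-\delta_M>0$, the two laws of [1] are

$$
u=\psi(1-\nu)\nu_EE+\hat\delta(M+M_s)\qquad\text{and}\qquad u=\alpha M+\sigma(1-\nu)\nu_EE. \tag{3.13}
$$

Under (H), with or without delays, they eliminate the population exactly when $\gamma(\psi+\hat\delta/\delta_M)\ge R-1$ and $\gamma(\alpha+\sigma\delta_M)\ge(R-1)\delta_s$, respectively.

Releasing in periodic pulses raises the required gain by at most an explicit factor, the one that appears in [7] for open-loop releases.

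**Proposition 3.2.** *Assume that (H) holds or that $k_E=k_F=0$, and let $k_s=0$ and $\bar u=\infty$. Suppose that the amount $\int_{(j-1)\theta}^{j\theta}u\,\mathrm dt$ prescribed by (3.2) is released all at once at time $j\theta$, for each $j\ge1$. If*
$$\Psi\ge\Theta\,(R-1),\qquad \Theta=\frac{2(\cosh(\delta_s\theta)-1)}{(\delta_s\theta)^2},$$
*then every solution converges to $\mathbf 0$.*

*Proof.* We may assume $(e(0),f(0))\ne(0,0)$, and we keep $z$ as above. Let $S_j=S(j\theta^+)$ and $r=1-\exp(-\delta_s\theta)$, and let $v_j$ be the mean of $v$ on $[(j-1)\theta,j\theta]$. Then $S_j=(1-r)S_{j-1}+\delta_s\theta v_j$. For large $j$, convexity and direct integration give

$$
\frac1{S_j}\le\frac{1-r}{S_{j-1}}+\frac{r^2}{\delta_s\theta v_j},\qquad
\frac1{v_j}\le\frac1\theta\int_{(j-1)\theta}^{j\theta}\frac{\mathrm dt}v,\qquad
\int_{j\theta}^{(j+1)\theta}\frac{\mathrm dt}S=\frac{\exp(\delta_s\theta)-1}{\delta_sS_j}.
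$$

Summing over $j\theta\le T$ gives $1/S\preceq\Theta/v\preceq\Theta/(\Psi z)$. By the Cauchy–Schwarz inequality,

$$
\frac R{m+S}\le\frac1{Rm}+\frac{(R-1)^2}{RS}\preceq\frac1z .
$$

Since $G(z)\ge1/z+1/\kappa$, (3.7) gives $m\to0$. As before $e,f,\ell\to0$, so $v\to0$ and $S\to0$. ∎

For weekly releases and $\delta_s=0.12$ per day, $\Theta\approx1.06$.

### 3.3 Exponential stability of time-invariant linear feedback laws

Delays do affect stability. Suppose that each $P_i$ is the convolution with a fixed probability measure $\mu_i$, and let $\hat\mu_i(g)=\int\exp(-gs)\,\mu_i(\mathrm ds)$. For $g\ge0$, define

$$
\Psi(g)=\frac{\alpha_E(1+g/b)\hat\mu_E(g)+\alpha_M\hat\mu_M(g)+\alpha_F\frac{1+g/b}{1+g/d}\hat\mu_F(g)}{1+g/\delta_s-\alpha_s\hat\mu_s(g)},
$$

$$
\mathcal R(g)=\frac R{(1+g/a)(1+g/d)(1+\Psi(g))}.
$$

Thus $\Psi(g)$ is the ratio $S/m$ in a population growing at rate $g$, and $\Psi(0)=\Psi$. Dividing numerator and denominator by $1+g/\delta_s$ and expanding in powers of $\alpha_s<1$ shows that $\Psi(g)$ is the Laplace transform of a finite signed measure $\mathcal K$ on $[0,\infty)$. We call $\mathcal K$ the *memory kernel*. It is nonnegative in each of the following cases:

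- $k_E=k_F=0$;
- $k_E=0$ and $\delta_F\le\delta_M$, because $\frac{1+g/b}{1+g/d}=\frac db+\frac{1-d/b}{1+g/d}$;
- the laws (3.13), with $\alpha\ge\sigma\hat\delta$ for the second, because $\Psi(g)/\gamma$ equals $\psi+\frac{\hat\delta}{g+\delta_M}$ and $\sigma+\frac{\alpha-\sigma\hat\delta}{g+\delta_s}$ respectively.

Write $x$ for the state. We call $\mathbf 0$ *locally exponentially stable* if there are $C,c>0$ such that $|x(t)|\le C\exp(-ct)\sup_{[-\tau,0]}|x|$ for all solutions with small enough initial data.

**Theorem 3.2.** *Consider a time-invariant law (3.2) with $k_s<\delta_s$ and $\mathcal K\ge0$. Then $\mathbf 0$ is locally exponentially stable if and only if $\mathcal R(g)<1$ for all $g\ge0$. When this holds, $\mathbf 0$ is globally asymptotically stable provided that $\bar u>U^*$ and that (H) holds or $k_E=k_F=0$.*

*Proof.* The last assertion follows from the first and Theorem 3.1. We call *homogeneous system* the closed loop with $1/\kappa=0$ and $\bar S=\infty$. If $x$ is a solution, then $x/\varepsilon$ is a solution with $\kappa/\varepsilon$ and $\bar S/\varepsilon$ in place of $\kappa$ and $\bar S$.

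*Necessity.* Suppose that $\mathcal R\ge1$ somewhere. Since $\mathcal R\to0$ at infinity, there is $g\ge0$ with $\mathcal R(g)=1$. The homogeneous system then has the solution $\exp(gt)X$, where $X$ is given by
$$m=1,\quad e=1+g/b,\quad f=(1+g/a)e,\quad \ell=e/(1+g/d),\quad S=\Psi(g).$$
Let $x^\varepsilon$ be the solution with initial data $\varepsilon\exp(gt)X$. The equations are locally Lipschitz where $m>0$, so $x^\varepsilon/\varepsilon\to\exp(gt)X$ locally uniformly as $\varepsilon\to0$. This rules out local exponential stability.

*Sufficiency, Step 1: reduction to solutions on $(-\infty,0]$.* It is enough to find $\varepsilon,T>0$ such that every solution with $N:=\sup_{[-\tau,T]}|x|\le\varepsilon$ satisfies $|x(T)|\le N/2$. Indeed, Gronwall's lemma bounds $N$ by a constant times the norm of the initial data. By time invariance, a small solution then never exceeds $N$, and its bound is halved every $T+\tau$ units of time.

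If there are no such $\varepsilon$ and $T$, there are solutions $x^j$ with $N_j=\sup_{[-\tau,j]}|x^j|\le1/j$ and $|x^j(j)|>N_j/2$. The functions $x^j(j+\cdot)/N_j$ are uniformly bounded and uniformlyly Lipschitz on $[-j,0]$. Along a subsequence they converge locally uniformly, and their mating probabilities converge weakly-$*$. The limit is a bounded nonzero solution of the homogeneous system on $(-\infty,0]$. We show that no such solution exists.

*Step 2: properties of such a solution.* Let $h_\delta(t)=\delta\exp(-\delta t)$ for $t\ge0$. By boundedness,
$$f=h_d*(Rep),\qquad e=h_a*f,\qquad m=h_b*e,\qquad \ell=h_d*e.$$
Using $h_\delta*e=\frac\delta bm+(1-\frac\delta b)h_\delta*m$ in (3.3), we also get $S=\mathcal K*m$. In particular $e\not\equiv0$. Since $|\dot e+\dot f|\le C(e+f)$, the sum $e+f$ never vanishes, and hence $e,f,m>0$ everywhere.

Convolutions commute, so $m$ is the convolution of a nonnegative function with $h_a$, and also of one with $h_d$. Therefore $w\ge-\min\{a,d\}$.

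The ratio $r=f/e$ satisfies $\dot r\le dR+ar-ar^2$. It is bounded, since otherwise it would blow up in finite backward time. The same argument applied to $\dot\rho=\rho\big(a(r-1)+b-b\rho\big)$ shows that $\rho$ and $w$ are bounded. As $m$ and $w$ are bounded, the number

$$
g=\inf\Big\{g'\in\mathbb R:\ \int_{-\infty}^0\frac{\exp(g't)}{m(t)}\,\mathrm dt<\infty\Big\}
$$

belongs to $[0,\infty)$.

*Step 3: the integral inequality at growth rate $g$.* The functions

$$
(\tilde e,\tilde f,\tilde m,\tilde S)=\exp(-gt)\Big(\frac e{1+g/b},\ \frac f{(1+g/a)(1+g/b)},\ m,\ S\Big)
$$

solve (2.2) with $1/\kappa=0$, with rates $a+g$, $b+g$, $d+g$, and with $R$ replaced by $\tilde R=R/((1+g/a)(1+g/d))$. Moreover

$$
\frac{\tilde e}{\tilde m}=\frac{b+w}{b+g}\ge1-\frac{\min\{a,d\}+g}{b+g},
$$

so Lemma 3.2 applies with the new rates, in either of its two cases. Put $\zeta=1/\tilde m$. From (3.4), (3.8) with $q=0$, and the bounds of Step 2,

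$$
\frac{\tilde R}{\tilde m+\tilde S}\ge\zeta+\dot W\qquad\text{for a function }W\text{ with }|W|\le C\zeta .
$$

On the other hand, $\tilde m+\tilde S$ is the convolution of $\tilde m$ with the sum of the unit mass at $0$ and $\exp(-gs)\mathcal K(\mathrm ds)$. This measure is nonnegative and has mass $1+\Psi(g)>\tilde R$. Restrict it to an interval $[0,\tau']$ on which its mass is $\tilde R/c_1$ with $c_1<1$. Jensen's inequality and the boundedness of $\dot\zeta/\zeta$ give

$$
\int_s^t\frac{\tilde R}{\tilde m+\tilde S}\le c_1\int_{s-\tau'}^t\zeta\le c_1\int_s^t\zeta+C\zeta(s).
$$

Combining the last two displays, we find $C_1>0$ such that

$$
\int_s^t\zeta\le C_1\big(\zeta(s)+\zeta(t)\big)\qquad\text{for all }s<t\le0. \tag{3.14}
$$

*Step 4: contradiction.* Fix $0<\varepsilon<1/C_1$.

Suppose that $\zeta$ is integrable on $(-\infty,0]$. Let $s\to-\infty$ in (3.14) along a sequence on which $\zeta(s)\to0$. Then $I(t)=\int_{-\infty}^t\zeta$ satisfies $I\le C_1\dot I$, so $I(t)\le I(0)\exp(t/C_1)$. Hence $\exp(-\varepsilon t)\zeta$ is integrable, contrary to the definition of $g$.

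Suppose that $\zeta$ is not integrable. Then $I(s)=\int_s^0\zeta-C_1\zeta(0)$ is positive for very negative $s$, and $I\le-C_1\dot I$ by (3.14). So $I(s)\ge c\exp(-s/C_1)$ for such $s$, with $c>0$. Hence $\int_s^0\exp(\varepsilon t)\zeta\,\mathrm dt\ge\exp(\varepsilon s)I(s)\to\infty$, again contrary to the definition of $g$. ∎

Consider for instance $u(t)=\lambda M(t-\tau)$. By Theorem 3.1, all solutions converge to $\mathbf 0$ if and only if $\gamma\lambda\ge(R-1)\delta_s$. By Theorem 3.2, $\mathbf 0$ is locally exponentially stable if and only if

$$
\gamma\lambda>\max_{g\ge0}\ \exp(g\tau)\,(g+\delta_s)\Big(\frac R{(1+g/a)(1+g/d)}-1\Big).
$$

If $\tau=0$ and $\delta_s\ge\delta_F$, the maximum is attained at $g=0$ and the two thresholds coincide. The second threshold grows exponentially with $\tau$, while the first does not move. For gains strictly between them, a small population can outgrow the releases and be amplified by an arbitrarily large factor, and it is still eliminated afterwards.

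### 3.4 A counterexample with long-lived males

**Proposition 3.3.** *Fix all parameters of (2.1) except $\delta_M$, with $R>1$. If $\delta_M$ is small enough, there is a time-invariant law $u=k_EP_EE$ with $\Psi>R-1$ for which the closed loop has a positive periodic solution.*

*Proof.* Let $c_R=1-1/R$. Fix $\omega>0$ so small that $Z=iA\omega-B\omega^2$ satisfies $2|Z|\,|1+i\omega/\delta_s|<c_R$. Put $H=1/(1+i\omega/b)$ and $\hat e=c_R/(c_RH-Z)$. As $b\to0$ we have $H\to0$. Also $\operatorname{Re}[(1+Z)\bar Z]=(A^2-B)\omega^2+B^2\omega^4>0$. So for small $b$,

$$
|\hat e|>2|1+i\omega/\delta_s|,\qquad\operatorname{Re}[(1-H+Z)\bar Z]>0. \tag{3.15}
$$

In (2.2), prescribe $S=(R-1)(1+\varepsilon\cos\omega t)$ and treat $1/\kappa$ as a free parameter. For $\varepsilon=1/\kappa=0$, the point $(1,1,1)$ is an equilibrium. Its eigenvalues are the roots of $(As+Bs^2)(1+s/b)-c_R$, a polynomial whose real part is negative on the imaginary axis. The implicit function theorem therefore gives a positive $2\pi/\omega$-periodic solution, depending smoothly on small $(\varepsilon,1/\kappa)$.

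Take first $1/\kappa=0$. Let $n=(m+S)/R$ and let $\langle\cdot\rangle$ denote the mean over a period. To first order in $\varepsilon$, the complex amplitudes of $e-1$, $m-n$ and $e-n$ are $\varepsilon\hat e$, $\varepsilon Z\hat e$ and $\varepsilon(1-H+Z)\hat e$. Averaging (2.2) gives $\langle em/n\rangle=\langle f\rangle=\langle e\rangle=\langle m\rangle$. Therefore

$$
c_R(1-\langle e\rangle)=\langle n\rangle-\langle e\rangle=\Big\langle\frac{(e-n)(m-n)}n\Big\rangle
=\frac{\varepsilon^2}2|\hat e|^2\operatorname{Re}[(1-H+Z)\bar Z]+O(\varepsilon^3).
$$

Let $e_1=2\langle e\exp(-i\omega t)\rangle/\langle e\rangle=\varepsilon\hat e+O(\varepsilon^2)$ and $\beta=\varepsilon(1+i\omega/\delta_s)/e_1$. By (3.15), for a fixed small $\varepsilon>0$ we have $\langle e\rangle<1$ and $|\beta|<1/2$. Both inequalities persist for small $1/\kappa>0$.

Let $P_E$ be the convolution with the probability density $\frac\omega{2\pi}\big(1+2\operatorname{Re}(\beta\exp(i\omega s))\big)$ on $[0,2\pi/\omega]$. Then

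$$
\frac{R-1}{\langle e\rangle}\,P_Ee=(R-1)\big(1+\operatorname{Re}(\beta e_1\exp(i\omega t))\big)=S+\dot S/\delta_s .
$$

This is (3.3) with $\Psi=(R-1)/\langle e\rangle>R-1$. Multiplying the solution by a constant restores the prescribed value of $\kappa$ without changing the law. Finally, we take for $F_s$ the periodic solution of its linear equation. ∎

## 4 Conclusion

Under (H), or when only males are counted, Knipling's steady-state rule is the exact dynamic threshold for the laws (3.2) with $k_s<\delta_s$. The gains matter only through $\Psi$, the required capacity is that of constant releases, and the delays play no role. For time-invariant laws with a nonnegative memory kernel, the effect of delays on local exponential stability is determined by the real function $\mathcal R$.

Proposition 3.3 shows that some condition like (H) is needed for egg counts, but we do not claim that the constant $3/5$ is optimal. We have not proved Theorem 3.2 for kernels that change sign, as happens for a pure egg law with $\delta_s>\delta_M$. Laws that weight $F$ and $F_s$ differently, seasonal coefficients and spatial dispersal are not covered.
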